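# Analyticity in Time and Backward Uniqueness for the Kinetic Fokker–Planck Equation in a Bounded Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions of the kinetic Fokker–Planck equation are in general not smooth at a wall, and the generator of the equation is not sectorial. We prove that solutions with Gaussian decay in velocity are nevertheless real analytic in $t>0$, with values in a weighted $L^2$ space. This holds on the torus and in bounded $C^2$ domains of any dimension, with absorbing, specular, diffusive or Maxwell walls. The coefficients are bounded measurable functions of position, with uniformly elliptic diffusion. The result also holds for the Vlasov–Poisson–Fokker–Planck system with large data in a Gaussian-weighted $L^p$ space, $p>d$, $p\ge2$, as long as the field stays bounded. Backward uniqueness follows, so equilibrium is never reached in finite time.

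For the linear equation with walls that have no specular part, solutions extend holomorphically to the sector $|\arg t|<\pi/6$, and distinct solutions are at least $\exp(-t^{3+\epsilon})$ apart at large times. This lower bound holds for all the above walls, in the natural energy space, if the heat bath has constant temperature and the walls are less than twice as hot. Examples show that the Gaussian decay, the short-time radius of analyticity $t^{3/2}$ and the angle $\pi/6$ cannot be improved.

## 1. Introduction

### 1.1. Motivation

Hwang, Jang, Jo and Lee [13] study the irreversibility of the kinetic Fokker–Planck equation in an interval under five boundary conditions. Their neural network solutions settle onto a steady state within a few units of time. They use these finite-time computations to predict the asymptotic behavior of the mass, the energy and the distribution itself.

Their experiments raise a question about irreversibility that decay estimates do not answer. Does the equation forget its initial state? In other words, can two different solutions merge, or can a solution arrive at equilibrium in finite time? For free transport with absorbing walls the answer is yes, since particles of speed at least one leave in bounded time. A related question is whether a finite piece of the energy curve determines the rest of it.

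For the heat equation, analyticity in time settles both questions. We prove analyticity in time for the kinetic equation with walls, and for the Vlasov–Poisson coupling that [13] proposes as a next step.

### 1.2. A short history of earlier results

#### 1.2.1. The Fokker–Planck equation with walls

Weak solutions and their traces were studied by Degond [9], Carrillo [8], Mischler [18] and Albritton–Armstrong–Mourrat–Novack [2]. Carrapatoso–Gabriel–Medina–Mischler [7] proved well-posedness and exponential asymptotics for Maxwell walls of variable temperature. Hwang–Jang–Velázquez [14] proved Hölder continuity and exponential decay in an absorbing interval. Kim–Weidner [15] showed that $C^{1/2}$ is the sharp regularity for inflow and diffusive walls. For measurable coefficients, the basic regularity result is interior Hölder continuity [11].

#### 1.2.2. Regularity in time and backward uniqueness

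Hérau–Nier [12] and Eckmann–Hairer [10] bound the resolvent outside a cusp $|\operatorname{Im}z|\le C(1+\operatorname{Re}z)^m$ with $m>1$. Nier [20] obtained such bounds for smooth absorbing and specular walls. See [4] for recent work on this class of operators. These bounds give Gevrey regularity in time of order greater than one, which does not prevent a solution from vanishing after a finite time.

Without walls, more is known. Aleman–Viola [3] treat complex times for quadratic operators. Cao–Li–Xu [6] prove analytic smoothing in $(x,v)$ for the Landau equation with hard potentials on the torus. Wang–Zhang [21] prove backward uniqueness for Kolmogorov operators in the whole space. We know of no published proof of analyticity in time or backward uniqueness for general domains with walls, or for merely measurable diffusion coefficients.

#### 1.2.3. Parameters and dilations

Proving analyticity by inserting a parameter into an equation is Angenent's method [5]. Niebel–Zacher [19] used a kinetic version of it to prove smoothness in the whole space. Complex dilation goes back to Aguilar–Combes [1], and X. P. Wang [22] uses it to define resonances of the Kramers–Fokker–Planck operator. A real, time-dependent dilation of the velocity removes the friction in [8], and it is the main device in the convergence proof of [13]. Our argument couples such a dilation to a change of clock and then makes both complex.

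### 1.3. The Fokker–Planck equation

Let $\Omega\subset\mathbb R^d$ be a bounded $C^2$ domain, or let $\Omega$ be a flat torus. On $\mathcal O=\Omega\times\mathbb R^d$ we consider
$$\partial_tf+v\cdot\nabla_xf+(F(x)+E)\cdot\nabla_vf=\nabla_v\cdot\big(\sigma(x)\nabla_vf+\beta(x)vf\big),\qquad f(0)=f_0. \tag{1.1}$$
The matrices $\sigma,\beta$ and the vector $F$ are real and measurable, and $\sigma$ is symmetric. For some $\Lambda\ge1$,
$$\Lambda^{-1}\le\sigma\le\Lambda,\qquad |\beta|,|F|\le\Lambda .$$

The self-consistent field is $E=\mathcal E\rho$, where $\rho=\int f\,dv$ and $\mathcal E:L^p(\Omega)\to L^\infty(\Omega)^d$ is a bounded real linear map for some $2\le p<\infty$. The *linear equation* is the case $\mathcal E=0$.

The Vlasov–Poisson–Fokker–Planck system is the case $\mathcal E=\pm\nabla\Delta^{-1}$ with $p>d$. Here $\Delta$ carries Dirichlet conditions, or Neumann or periodic conditions after subtraction of the mean. The equation of [13] is the linear one with $d=1$, $F=0$ and constant $\sigma,\beta$.

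### 1.4. Boundary conditions

Let $n=n_x$ be the outward normal, extended to a Lipschitz field on $\overline\Omega$. Put
$$\gamma=\partial\Omega\times\mathbb R^d,\qquad \gamma_\pm=\{(x,v)\in\gamma:\pm n\cdot v>0\},\qquad R_xv=v-2(n\cdot v)n .$$
On $\gamma_-$ we impose
$$f(t,x,v)=\iota(x)f(t,x,R_xv)+\alpha(x)\mu_x(v)\int f(t,x,u)(n\cdot u)_+\,du, \tag{1.2}$$
where
$$\mu_x(v)=(2\pi)^{-\frac{d-1}2}\Theta(x)^{-\frac{d+1}2}e^{-v\cdot v/2\Theta(x)} .$$
The functions $\iota,\alpha\ge0$ and $\Theta$ are measurable, with $\iota+\alpha\le1$ and $\Lambda^{-1}\le\Theta\le\Lambda$.

This includes specular reflection ($\iota=1$), diffusive reflection ($\alpha=1$) and absorption ($\iota=\alpha=0$). The periodic condition is the case of the torus, where all boundary terms below are absent. Inflow is treated in Corollary 4.2.

### 1.5. Solutions and macroscopic quantities

Let $H_\kappa$ be the space with norm $\|f\|_\kappa=\|e^{\kappa|v|^2/2}f\|_{L^2(\mathcal O)}$. Functions may be complex valued. Write
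$$\langle v\rangle=(1+|v|^2)^{1/2},\qquad Y=\partial_t+v\cdot\nabla_x,\qquad Dh=(\nabla_vh,\langle v\rangle h).$$
Let $\mathcal V=\{h(v):Dh\in L^2(\mathbb R^d)\}$. For a bounded open interval $I$, let
$$\mathcal W(I)=\{h\in L^2(I\times\Omega;\mathcal V):Yh\in L^2(I\times\Omega;\mathcal V')\}.$$

**Definition 1.1.** A *solution* on $[0,T]$ is a distributional solution of (1.1) such that $e^{\kappa|v|^2/2}f\in\mathcal W(0,T)$ for some $\kappa>0$, and such that the initial condition and (1.2) hold for the traces of Lemma 2.1. If $\mathcal E\ne0$, we also require $e^{\kappa|v|^2/2}f\in L^\infty(0,T;L^p(\mathcal O))$. A solution on $[0,T_*)$ is a solution on every $[0,T]$ with $T<T_*$.

The mass $\int f$ and the kinetic energy $\frac12\int|v|^2f$ are continuous functionals on each $H_\kappa$, $\kappa>0$. They are therefore analytic in time whenever $f$ is.

### 1.6. Main results, difficulties, and the strategy

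The results have two parts. The first part concerns all the walls (1.2). Theorem 3.2 shows that, for the linear equation on a bounded time interval and for some $\kappa'>0$,
$$\|\partial_t^jf(t)\|_{\kappa'}\le C^{j+1}j!\,t^{-3j/2}\|f_0\|_\kappa\qquad(j\ge0).$$
Theorem 3.3 proves analyticity for the nonlinear equation throughout its interval of existence. Theorem 3.4 deduces backward uniqueness in both cases.

The second part concerns the effect of the wall on the linear equation. Without specular reflection, solutions in a bounded domain extend to $|\arg t|<\pi/6$ (Theorem 4.1). For general walls, every smaller sector is available after a delay, provided $\sigma=\Theta_0\beta$ for a constant $\Theta_0>\frac12\sup\Theta$ and the data lie in $H_{1/(2\Theta_0)}$ (Theorem 4.3). In both cases the trend to equilibrium is no faster than $\exp(-t^{3+\epsilon})$ (Theorem 4.4). Theorem 4.5 gives the examples of optimality.

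The difficulty is that along a complex time ray the transport term becomes $e^{i\theta}v\cdot\nabla_x$. Its imaginary part costs a full derivative in $x$, which neither the walls nor the coefficients allow.

We avoid this term altogether. If the clock runs at rate $c(s)$ and velocities are measured by the same clock, then $Y$, the sets $\gamma_\pm$ and the reflection $R_x$ do not change. The one new term is a friction $(c'/c)\,v\cdot\nabla_v$. Diffusion and Gaussian decay control it even for complex $c$. We choose $c=1$ at both ends of the time interval, so no analyticity of the data is needed.

### 1.7. Outline of the paper

Section 2 introduces the traces and the change of clock. Section 3 proves analyticity and backward uniqueness. Section 4 varies the walls, the coefficients and the data. Section 5 concludes.

## 2. Methodology: a change of clock

### 2.1. Traces and the chain rule

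The following facts are close to those in [2, 7, 18]. We need them for complex functions.

**Lemma 2.1.** *Every $h\in\mathcal W(I)$ belongs to $C(\overline I;L^2_{\rm loc}(\Omega;L^2_v))$. It has a trace in $L^2_{\rm loc}\big(I;L^2(\gamma,(n\cdot v)^2\langle v\rangle^{-1})\big)$ that depends continuously on $h$.*

*Let $\Phi(z)=\phi(|z|)$ on $\mathbb C$, with $\Phi(0)=0$. Suppose that its gradient $\eta(|z|)z$ is Lipschitz and bounded by $C|z|^{1/4}$. Let $\varphi(x,v)$ be real, with $|\varphi|+|\nabla\varphi|\le Ce^{-\varepsilon|v|}$. Then, in $\mathcal D'(I)$,*
$$\frac d{dt}\int_{\mathcal O}\Phi(h)\varphi+\int_\gamma\Phi(h)\varphi\,n\cdot v=\operatorname{Re}\langle Yh,\eta(|h|)h\varphi\rangle+\int_{\mathcal O}\Phi(h)\,v\cdot\nabla_x\varphi . \tag{2.1}$$

*Proof.* Smooth cutoffs in $(t,x)$ preserve $\mathcal W$. Translations and mollifications in $(t,x)$ commute with $Y$. Since $I\times\Omega$ is Lipschitz, $C^1(\overline{I\times\Omega};\mathcal V)$ is dense in $\mathcal W$.

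For these regular functions, (2.1) is the divergence theorem. It then also holds for $\Phi=|z|^2/2$ and bounded Lipschitz $\varphi$. Taking $\varphi\in C_c^\infty(\Omega)$ gives the continuity in time. Taking $\varphi=n\cdot v/\langle v\rangle$, with a cutoff in time, gives the trace.

It remains to pass to the limit in (2.1). The functions $\eta(|h|)h\varphi$ converge weakly in $L^2(I\times\Omega;\mathcal V)$, and $Yh$ converges strongly in its dual. The boundary term converges by Hölder's inequality:
$$\int_\gamma|h|^{\frac54}|n\cdot v|e^{-\varepsilon|v|}\le\Big(\int_\gamma|h|^2\frac{(n\cdot v)^2}{\langle v\rangle}\Big)^{\frac58}\Big(\int_\gamma|n\cdot v|^{-\frac23}\langle v\rangle^{\frac53}e^{-\frac83\varepsilon|v|}\Big)^{\frac38},$$
where the last integral is finite. ∎

### 2.2. The transformed equation

Fix $T>0$ and a Lipschitz function $\chi:[0,T]\to[0,1]$ with $\chi(0)=\chi(T)=0$. For real $\zeta>-1$, put
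$$c(s)=1+\zeta\chi(s),\qquad \tau(s)=\int_0^sc,\qquad g(s,x,v)=f\big(\tau(s),x,v/c(s)\big).$$
With $Y=\partial_s+v\cdot\nabla_x$, the chain rule gives
$$Yg=c^3\nabla_v\cdot(\sigma\nabla_vg)+(U-c^2E)\cdot\nabla_vg+c(\operatorname{tr}\beta)g,\qquad U=c\beta v-\frac{c'}cv-c^2F .$$

Next choose a Lipschitz function $\kappa(s)$ and a constant $L\ge0$. We allow $L>0$ only when $\Omega$ is a bounded domain and $\iota\equiv0$. Set
$$\psi=\tfrac12\kappa(s)|v|^2-Lx\cdot v,\qquad b=\nabla_v\psi=\kappa v-Lx,\qquad h=e^\psi g .$$
Then $h$ solves
$$\begin{aligned}
&Yh-\nabla_v\cdot(A\nabla_vh)+B\cdot\nabla_vh+Qh=D^*G,\\
&h|_{\gamma_-}=\mathcal Rh:=\iota\,h(s,x,R_xv)+\alpha\int Z(s,x,v,u)\,h(s,x,u)(n\cdot u)_+\,du .
\end{aligned}\tag{2.2}$$
Here $D^*(G_1,G_2)=-\nabla_v\cdot G_1+\langle v\rangle G_2$, and
$$\begin{aligned}
A&=c^3\sigma,\qquad B=2c^3\sigma b-U,\qquad Z=c^{-d-1}\mu_x(v/c)\,e^{\psi(s,x,v)-\psi(s,x,u)},\\
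Q&=\big(L-\tfrac12\kappa'\big)|v|^2-c^3\sigma b\cdot b+U\cdot b+\kappa c^3\operatorname{tr}\sigma-c\operatorname{tr}\beta .
\end{aligned}\tag{2.3}$$
In the formula for $Q$, $\kappa'$ is the derivative of $\kappa(s)$. The source is
$$G=G[h]=c^2\big(Eh,\ \langle v\rangle^{-1}(E\cdot b)h\big),\qquad E=\mathcal E\Big(c^{-d}\int e^{-\psi}h\,dv\Big). \tag{2.4}$$
It vanishes for the linear equation.

These computations hold for weak solutions, since the equation and the traces are characterized by integration against Lipschitz test functions. They are also reversible: if $\zeta$ is real and $\min\kappa>0$, a solution $h\in\mathcal W$ of (2.2) yields a solution of (1.1)–(1.2). In the nonlinear case we require $h\in L^\infty_sL^p$ here. Since $c(0)=c(T)=1$,
$$(e^{-\psi}h)(0)=f_0,\qquad (e^{-\psi}h)(T)=f\Big(T+\zeta\int_0^T\chi\Big). \tag{2.5}$$

The coefficients (2.3) make sense for complex $\zeta$. By (2.5), holomorphic dependence of $h(T)$ on $\zeta$ is analyticity of $f$ in time.

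## 3. Theoretical discussions

### 3.1. On the problem with complex coefficients

Consider (2.2) with general measurable complex coefficients and a given source $G$. Let $K,\lambda\ge1$, $\delta>0$ and $2\le p<\infty$. We assume the bounds
$$|A|\le K,\quad \frac{|B|}{\langle v\rangle}+|\nabla_vB|\le K\lambda,\quad |Q|\le K\lambda^2\langle v\rangle^2,\quad |Z|\le Ke^{-\delta(|v|^2+|u|^2)}. \tag{H1}$$
We also assume that, for all $\xi\in\mathbb C^d$,
$$\operatorname{Re}\big[A\xi\cdot\overline{(\xi+\vartheta\operatorname{Re}\xi)}\big]-|\operatorname{Im}B||\xi|+\operatorname{Re}Q\ge\delta\big(|\xi|^2+\lambda^2\langle v\rangle^2\big)-K\lambda^2. \tag{H2}$$
If $p=2$, (H2) is required only for $\vartheta=0$. If $p>2$, it is required for $\vartheta\in\{-\frac34,0,p-2\}$. If $\alpha\equiv0$, there is no condition on $Z$.

**Proposition 3.1.** *Assume (H1) and (H2), and let $h_0$ and $G$ belong to $L^2\cap L^p$. Then (2.2) has a unique solution $h\in\mathcal W(0,T)$ with $h(0)=h_0$. For $r\in\{2,p\}$,*
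$$\sup_{0\le s\le T}\|h(s)\|_{L^r}\le Ce^{\omega\lambda^2T}\big(\|h_0\|_{L^r}+\|G\|_{L^r((0,T)\times\mathcal O)}\big), \tag{3.1}$$
*where $C$ and $\omega$ depend only on $K,\delta,p,\Omega$.*

*Suppose further that $A,B,Q,Z$ are pointwise holomorphic in a parameter $\zeta$ and satisfy (H1) and (H2) uniformly. Suppose that $G$ is holomorphic in $\zeta$ with values in $L^2\cap L^p$. Then $h$ is holomorphic with values in $L^\infty(0,T;L^r)$, and $h(T)$ is holomorphic with values in $L^r$.*

*Proof.* **Step 1: the multipliers.** For $M\ge1$, let
$$\eta(y)=\min\{y^{r-2},M^{r-\frac54}y^{-\frac34}\},\qquad \phi(y)=\int_0^yy'\eta(y')\,dy' .$$
Then $\Phi(z)=\phi(|z|)$ is convex and admissible in Lemma 2.1. It increases to $|z|^r/r$ as $M\to\infty$. Uniformly in $M$,
$$\phi\le y^2\eta\le r\phi,\qquad \phi(ay)\le\max\{a^{5/4},a^r\}\phi(y),\qquad |G|^2\eta(y)\le|G|^r+y^2\eta(y). \tag{3.2}$$

Following the use of twisted weights in [7], take
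$$\varphi=e^{-\varepsilon\langle v\rangle}\Big(1+N\frac{(n\cdot v)_+}{\langle v\rangle}\Big),\qquad 0<\varepsilon\le1,$$
with $N=0$ on the torus. It satisfies $|\nabla_{x,v}\varphi|\le C_N\varphi$.

**Step 2: the wall.** Fix $x\in\partial\Omega$. Let $\mathcal Kh$ be the integral term in $\mathcal Rh$, without the factor $\alpha$. Put $d\mathfrak m=e^{-\delta|u|^2}(n\cdot u)_+du$. The set $\{n\cdot u<a\}$ has $\mathfrak m$-measure at most $Ca^2$. Apply (3.2) and Jensen's inequality on this set and on its complement. For small $a$, this gives
$$\int\Phi(\mathcal Kh)|n\cdot v|\,dv\le C\phi\Big(\int|h|\,d\mathfrak m\Big)\le Ca^{1/2}\int\Phi(h)\,d\mathfrak m+C\int_{n\cdot u\ge a}\Phi(h)\,d\mathfrak m .$$
Choose $a$ small and then $N$ large, independently of $M,\varepsilon,\lambda$. The right side is then at most $\int\Phi(h)\varphi\,(n\cdot u)_+du$.

On $\gamma_-$ we have $\varphi=e^{-\varepsilon\langle v\rangle}$, and this function is invariant under $R_x$. Convexity of $\Phi$ and $\iota+\alpha\le1$ therefore give
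$$\int_{\gamma_-}\Phi(\mathcal Rh)\varphi\,|n\cdot v|\le\int_{\gamma_+}\Phi(h)\varphi\,|n\cdot v| . \tag{3.3}$$

**Step 3: the interior.** Let $h\in\mathcal W$ solve the differential equation in (2.2). Where $h\ne0$, put $\xi=\nabla_vh/h$. Then
$$\nabla_v(\eta h)=\eta h(\xi+\vartheta\operatorname{Re}\xi),$$
with $\vartheta=r-2$ where $|h|<M$ and $\vartheta=-\frac34$ where $|h|\ge M$. Also,
$$\operatorname{Re}\big(\eta\bar h\,B\cdot\nabla_vh\big)=\operatorname{Re}B\cdot\nabla_v\Phi(h)-\eta|h|^2\operatorname{Im}B\cdot\operatorname{Im}\xi .$$

Insert the equation in (2.1), integrate the term with $\operatorname{Re}B$ by parts, and use (H2) multiplied by $\eta|h|^2\varphi$. The remaining integrands are bounded by
$$C\eta\varphi\big(|h||\nabla_vh|+\lambda\langle v\rangle|h|^2+|G||Dh|\big).$$
Young's inequality and (3.2) yield
$$\frac d{ds}\int\Phi(h)\varphi+\frac\delta2\int\eta|Dh|^2\varphi+\int_\gamma\Phi(h)\varphi\,n\cdot v\le\omega\lambda^2\int\Phi(h)\varphi+C\|G(s)\|_{L^r}^r+e_M(s). \tag{3.4}$$
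If $r>2$, then $e_M=0$. If $r=2$, we use (H2) only where $|h|<M$, and $e_M=C_\lambda\int_{|h|\ge M}|Dh|^2$. This tends to zero in $L^1(0,T)$ as $M\to\infty$.

Suppose first that $h_0\in C_c^\infty(\mathcal O)$. Setting $h=h_0$ for $s<0$ gives an element of $\mathcal W(-1,T)$. Lemma 2.1 on that interval justifies integrating (3.4) from $s=0$.

If the boundary condition holds, the boundary term is nonnegative by (3.3). Apply Gronwall's lemma, let $M\to\infty$, and then let $\varepsilon\to0$. We obtain (3.1) for almost every $s$, and for every $s$ by Lemma 2.1 and Fatou's lemma. The case $r=2$ and the equation also bound $\|h\|_{\mathcal W}$. Zero data give uniqueness. General $h_0$ will follow by approximation.

**Step 4: existence.** First prescribe the incoming trace in $L^2((0,T)\times\gamma_-,|n\cdot v|)$. We use Lions' theorem [17, Chapter III]. It states that a sesquilinear form on $H\times\mathcal T$, continuous on the Hilbert space $H$ for each fixed test function and coercive on the pre-Hilbert space $\mathcal T\hookrightarrow H$, represents every continuous antilinear functional on $\mathcal T$.

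As in [8, 9], take
$$H=L^2((0,T)\times\Omega;\mathcal V),\qquad \mathcal T=C_c^1\big([0,T)\times(\mathcal O\cup\gamma_-)\big).$$
The norm of $\mathcal T$ includes the $L^2$ norms of the initial and incoming traces. After an exponential factor in time, the weak form is coercive by (H2) with $\vartheta=0$. So a solution exists.

By (3.4) with $r=2$, it is unique and its outgoing trace lies in $L^2(|n\cdot v|)$. Thus the map
$$h\mapsto\big(Yh-\nabla_v\cdot(A\nabla_vh)+B\cdot\nabla_vh+Qh,\ h(0),\ h|_{\gamma_-}\big) \tag{3.5}$$
is an isomorphism from $\{h\in\mathcal W:h(0)\in L^2,\ h|_\gamma\in L^2(|n\cdot v|)\}$ onto $H'\times L^2\times L^2(|n\cdot v|)$.

Give the traces the weight $e^{-\omega\lambda^2s}\varphi|n\cdot v|$, with $\varepsilon=0$. For $h_0=0$ and $G=0$, the map from incoming to outgoing traces has norm at most one, by (3.4). By (3.3), so does $\mathcal R$. For each $a\in(0,1)$, a Neumann series therefore solves the problem with $h|_{\gamma_-}=a\mathcal Rh$.

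The bounds of Step 3 are uniform in $a$. As $a\uparrow1$, these solutions converge weakly in $\mathcal W$ to the unique solution of (2.2). The boundary condition passes to the limit because $\mathcal R$ is continuous on the trace space of Lemma 2.1.

**Step 5: holomorphy.** The isomorphism (3.5) is holomorphic in $\zeta$. So are its inverse and the Neumann series. A locally bounded weak limit of holomorphic functions is holomorphic, so $h$ is holomorphic with values in $\mathcal W$.

In the spaces named in the statement, $h$ and $h(T)$ are locally bounded by (3.1). Their pairings with test functions, which form a norming family, are holomorphic. This proves the last assertion. ∎

### 3.2. On the analyticity in time

**Theorem 3.2.** *Let $\mathcal E=0$, $\kappa>0$ and $f_0\in H_\kappa$. Then (1.1)–(1.2) has a unique solution on $[0,\infty)$. For every $T_1>0$ there are $\kappa'>0$ and $C$, depending only on $\Omega,\Lambda,\kappa,T_1$, such that $f:(0,T_1]\to H_{\kappa'}$ is real analytic and*
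$$\|\partial_t^jf(t)\|_{\kappa'}\le C^{j+1}j!\,t^{-3j/2}\|f_0\|_\kappa\qquad(j\ge0,\ 0<t\le T_1).$$

*Proof.* Let $T\le1$ and $0<\kappa_0\le\min\{\kappa,1/(2\Lambda)\}$. In Section 2.2, choose
$$\lambda=T^{-1/2},\qquad L=0,\qquad \kappa(s)=\kappa_0e^{-(2\Lambda+3)s/T},\qquad \chi(s)=\lambda\min\{s,T-s\}. \tag{3.6}$$

At $\zeta=0$ the coefficients are real. For $\vartheta\ge-\frac34$, the first term of (H2) is at least $|\xi|^2/(4\Lambda)$. Moreover,
$$Q\ge\kappa(s)\Big[\big(\Lambda+\tfrac32\big)\lambda^2-\kappa_0\Lambda-\Lambda\Big]|v|^2-C\langle v\rangle\ge\kappa(s)\lambda^2|v|^2-C\langle v\rangle .$$
So (H1) and (H2) hold for each fixed $p$, with $K$ and $\delta$ independent of $T$.

Proposition 3.1, applied on successive unit intervals, gives a global solution. It is bounded in some $H_{\kappa_1}$, $\kappa_1>0$, on each bounded interval. Every solution in the sense of Definition 1.1 gives a solution of (2.2) when $\kappa_0$ is small enough. This proves uniqueness.

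For complex $\zeta$ we have $|c-1|\le|\zeta|$ and $|c'|\le\lambda|\zeta|$. Thus $A$, $B/(\lambda\langle v\rangle)$ and $Q/(\lambda\langle v\rangle)^2$ change by $O(|\zeta|)$. The Gaussian bound on $Z$ persists, since $\operatorname{Re}(c^{-2})/\Theta\ge3/(4\Lambda)$ for small $\zeta$. Hence (H1) and (H2) hold uniformly for $|\zeta|<\zeta_0$, with $\zeta_0$ independent of $T$.

Since $\lambda^2T=1$, Proposition 3.1 shows that $h(T)$ is holomorphic in this disc and bounded by $C\|f_0\|_\kappa$. For real $\zeta$, uniqueness and (2.5) give
$$(e^{-\psi}h)(T)=f\big(T+\tfrac14\zeta T^{3/2}\big).$$
Cauchy's inequalities give the estimate at $t=T$. For $t>1$, apply this argument starting from time $t-1$. ∎

**Theorem 3.3.** *Let $\mathcal E$ be as in Section 1.3. Let $f_0$ be real, with $e^{\kappa|v|^2/2}f_0\in L^p(\mathcal O)$ for some $\kappa>0$. Then (1.1)–(1.2) has a unique maximal solution on an interval $[0,T_*)$, and the following hold.*

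1. *For each $T_1<T_*$ there is $\kappa'>0$ such that $f:(0,T_1]\to H_{\kappa'}$ is real analytic.*
2. *If $T_*<\infty$, then $E$ is unbounded on $(0,T_*)\times\Omega$.*
3. *For the Poisson field in one dimension, $T_*=\infty$.*

*Proof.* After decreasing $\kappa$, the weighted datum lies in $L^2\cap L^p$. Use (3.6) with $|\zeta|<\zeta_0$, and let $X=L^\infty(0,T;L^2\cap L^p)$. In (2.4) we have $\|E(s)\|_{L^\infty}\le C\|h(s)\|_{L^p}$. So for $r\in\{2,p\}$,
$$\|G[h]-G[\tilde h]\|_{L^r}\le CT^{1/p}\big(\|h\|_X+\|\tilde h\|_X\big)\|h-\tilde h\|_X . \tag{3.7}$$

Consider the map that sends $h$ to the solution of (2.2) with source $G[h]$. By (3.1) and (3.7), it is a contraction on a ball of $X$ for $T\le T_0$. The time $T_0$ depends on the datum only through $\kappa_0$ and the weighted norm, and it is independent of $\zeta$.

At $\zeta=0$ this gives local existence. The same estimates on successive short intervals give uniqueness.

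The Picard iterates are holomorphic in $\zeta$ and converge uniformly. So the fixed point and its value at $T$ are holomorphic. For real $\zeta$, uniqueness identifies this value through (2.5). Thus $f$ is analytic at time $T$. The weighted norm of $f(t)$ is bounded on $[0,T_1]$, so we may restart at any time there with a common $T_0$. This proves (1).

Suppose that $T_*<\infty$ and $E$ is bounded. Apply Proposition 3.1 at $\zeta=0$, with the given force $F+E(t,x)$ and $G=0$. It bounds a fixed Gaussian-weighted $L^2\cap L^p$ norm up to $T_*$. The solution therefore continues, which proves (2).

In one dimension, $\|E\|_{L^\infty}\le C\|f\|_{L^1}$, and the usual $L^1$ contraction gives $\|f(t)\|_{L^1}\le\|f_0\|_{L^1}$. To justify the contraction, freeze $E$ and approximate $f_0$ by test functions. Apply (2.1) to $f$ with $\Phi(z)=(a^2+|z|^2)^{1/2}-a$ and $\varphi=e^{-\varepsilon\langle v\rangle}$. Let $\varepsilon\to0$ and then $a\to0$. The diffusion has a good sign, the drift terms vanish in the limit, and (1.2) does not increase the flux of $|f|$. Now (3) follows from (2). ∎

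### 3.3. On the backward uniqueness

**Theorem 3.4.** *Let $f$ and $\tilde f$ be solutions on $[0,T]$ in the setting of Theorem 3.2 or Theorem 3.3. If $f(T)=\tilde f(T)$, then $f=\tilde f$ on $[0,T]$. In particular, a solution that is not stationary never equals a stationary solution.*

*Proof.* Both solutions continue past $T$, and they agree there by forward uniqueness. Their difference is analytic for positive times and vanishes on an interval. So it vanishes on $(0,T]$. It vanishes at $t=0$ by the continuity in Lemma 2.1. ∎

**Remark 3.5.** The mass and the kinetic energy are analytic. Each is therefore determined, throughout the interval of existence, by its values on any subinterval.

For the linear equation with smooth coefficients, the pointwise values $f(t,x,v)$ are also analytic in $t$ at every interior point. Indeed, $\partial_t^jf$ solves the same equation, and hypoellipticity bounds its pointwise values by its local $L^2$ norm, with a constant independent of $j$.

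## 4. The effects of the walls, the coefficients and the data

In this section $\mathcal E=0$. Write $\Sigma_\theta=\{t\ne0:|\arg t|<\theta\}$. For $\theta<\pi/6$ and $0<\ell\le T/2$, we use the clock
$$\chi(s)=\min\Big\{1,\frac s\ell,\frac{T-s}\ell\Big\},\qquad 1+\zeta\in\mathcal D_\theta=\{z\in\Sigma_\theta:\tfrac12<\operatorname{Re}z<2\}. \tag{4.1}$$
The set $\mathcal D_\theta$ is convex and contains $1$, so $c(s)\in\mathcal D_\theta$. Consequently,
$$\operatorname{Re}c^3\ge\tfrac18\cos3\theta>0,\qquad \operatorname{Re}c^{-2}\ge\tfrac3{32},\qquad |c'/c|\le C/\ell .$$

The times reached in (2.5) fill the set $\ell+(T-\ell)\mathcal D_\theta$. These sets are convex and symmetric about the real axis, so holomorphic extensions of $f$ to any two of them agree on the overlap. For fixed $\ell$ they cover $2\ell+\Sigma_\theta$, as one sees by taking $T=\operatorname{Re}t$. As $\ell$ and $\theta$ vary, they cover $\Sigma_{\pi/6}$.

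### 4.1. Varying the boundary conditions

**Theorem 4.1.** *Let $\Omega$ be a bounded domain and let $\iota\equiv0$. For each $\kappa>0$ there is $\kappa'>0$ such that every solution with $f_0\in H_\kappa$ extends holomorphically to $\Sigma_{\pi/6}$, with values in $H_{\kappa'}$. For each $\theta<\pi/6$ there are $t_*,C,\omega$ such that*
$$\|f(t)\|_{\kappa'}\le Ce^{\omega\operatorname{Re}t}\|f_0\|_\kappa\qquad(t\in t_*+\Sigma_\theta). \tag{4.2}$$
*For absorbing walls, we also have $\|f(t)\|_{\kappa'}\le C\|f_0\|_{L^2}$ locally uniformly in $\Sigma_{\pi/6}$. The holomorphic solution operators then extend to all data in $L^2$.*

*Proof.* Use (4.1) with the constant weight $\kappa(s)=\kappa_0=\min\{\kappa/2,1/(20\Lambda)\}$. Since $\operatorname{Re}(c^{-2})/\Theta\ge3/(32\Lambda)>\kappa_0$, the kernel $Z$ satisfies (H1) for every $L$. By (2.3),
$$|\operatorname{Im}B|\le C_1|v|+C_L,\qquad \operatorname{Re}Q\ge(L-C_1)|v|^2-C_L\langle v\rangle ,$$
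where $C_1$ depends on $\ell$ but not on $L$ or $T$. For $L$ large, (H2) therefore holds with $p=2$ and $\lambda=1$, uniformly in $T$.

Since $\Omega$ is bounded,
$$C_L^{-1}e^{\kappa_0|v|^2/4}\le e^\psi\le C_Le^{\kappa_0|v|^2}.$$
Proposition 3.1 and (2.5) give the extension with $\kappa'=\kappa_0/2$. The choice $\ell=1$ gives (4.2).

If $\alpha\equiv0$, there is no condition on $Z$. Replace the constant weight by the affine function with $\kappa(0)=-1$ and $\kappa(T)=\kappa_0$. This multiplies $h$ by a bounded Gaussian factor, which preserves $\mathcal W$. Condition (H2) again holds for $L$ large. Now $e^\psi$ is bounded at $s=0$, so (3.1) gives the last assertion. ∎

**Corollary 4.2.** *In a bounded domain, impose the inflow condition $f|_{\gamma_-}=e^{-\nu t}g(x,v)$. Suppose that $\nu\in\mathbb R$, $e^{\kappa|v|^2/2}g\in L^2(\gamma_-,|n\cdot v|)$ and $f_0\in H_\kappa$, with $\kappa>0$. Then the solution extends holomorphically to $\Sigma_{\pi/6}$, with values in some $H_{\kappa'}$, $\kappa'>0$.*

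*Proof.* The solution exists by (3.5) and (3.6). Put $u(t)=e^{\nu t}f(t)$ and $\bar u(t)=\int_0^1u(t+s)\,ds$. The functions
$$e^{-\nu t}\bar u'(t)=e^{-\nu t}\big(u(t+1)-u(t)\big)\qquad\text{and}\qquad e^{-\nu t}\big(\bar u(t)-u(t)\big)$$
solve the absorbing problem. By Theorem 4.1, both $\bar u'$ and $\bar u-u$ extend. Hence $\bar u$ and $u$ extend. ∎

This covers the three inflow profiles of [13], which are discontinuous in $v$.

### 4.2. Varying the diffusion and the friction

**Theorem 4.3.** *Suppose that $\sigma(x)=\Theta_0\beta(x)$ for a constant $\Theta_0>0$. Suppose also that $\alpha\equiv0$ or $\sup\Theta<2\Theta_0$. Any $\iota$, and the torus, are allowed. Let $\kappa=\kappa'=1/(2\Theta_0)$. Then for each $\theta<\pi/6$ there is $t_*$ such that solutions with data in $H_\kappa$ extend holomorphically to $t_*+\Sigma_\theta$ and satisfy (4.2).*

*Proof.* Use (4.1) with $L=0$ and the complex weight $\kappa(s)=1/(2\Theta_0c(s)^2)$. Then (2.3) becomes
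$$B=\frac{c'}cv+c^2F,\qquad Q=\frac{\beta v\cdot v}{4\Theta_0c}-\frac{F\cdot v}{2\Theta_0}-\frac c2\operatorname{tr}\beta .$$
The kernel $Z$ satisfies (H1), because $\operatorname{Re}c^{-2}$ and $1/\Theta-1/(2\Theta_0)$ are bounded below by positive constants.

The real parts of $c^3$ and $1/c$ are also bounded below, and $|\operatorname{Im}B|\le C|v|/\ell+C$. For a large fixed $\ell$, (H2) therefore holds with $p=2$ and $\lambda=1$, uniformly in $T$. Apply Proposition 3.1 and (2.5), and take $t_*=2\ell$. ∎

We next use the two-constants theorem in the following form. Let $w$ be a holomorphic Banach-valued function on $\operatorname{Re}z>0$ with $\|w\|\le1$. Then
$$\log\|w(z_0)\|\le\frac{2z_0}{\pi X}\log\sup_{z\ge X}\|w(z)\|\qquad(0<z_0<X). \tag{4.3}$$
Indeed, $\log\|w\|$ is subharmonic, and the slit $[X,\infty)$ has harmonic measure $\frac2\pi\arcsin(z_0/X)$ at $z_0$.

**Theorem 4.4.** *In the setting of Theorem 4.1 or Theorem 4.3, let $f$ and $\tilde f$ be solutions with distinct data in $H_\kappa$. Then for every $\epsilon>0$ and all sufficiently large $t$,*
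$$\|f(t)-\tilde f(t)\|_{L^2(\mathcal O)}\ge\exp(-t^{3+\epsilon}).$$

*Proof.* By linearity, we may take $\tilde f=0$. For real $t'\ge t$,
$$\|f(t')\|_{L^2}\le Ce^{\omega(t'-t)}\|f(t)\|_{\kappa'/2}. \tag{4.4}$$
In the first setting, this is the proof of Theorem 4.1 at $\zeta=0$, with $\kappa'/2$ in place of $\kappa$. In the second, use $\zeta=0$ and the constant weight $1/(4\Theta_0)$, for which $Q\ge\frac3{16\Theta_0}\beta v\cdot v-C\langle v\rangle$.

Fix $\theta<\pi/6$, and put $u(t)=e^{-\omega t}f(t)$ with $\omega$ large. By (4.2), $u$ is bounded in $H_{\kappa'}$ on $t_*+\Sigma_\theta$. By (4.4) and the inequality $\|u\|_{\kappa'/2}^2\le\|u\|_{L^2}\|u\|_{\kappa'}$,
$$\sup_{t'\ge t}\|u(t')\|_{L^2}\le C\|u(t)\|_{L^2}^{1/2}\qquad(t>t_*).$$

Theorem 3.4 gives $u(t_*+1)\ne0$. Apply (4.3) to a multiple of $u$, in the variable $z=(t-t_*)^{\pi/2\theta}$ and with $z_0=1$. This yields
$$\log\|u(t)\|_{L^2}\ge-Ct^{\pi/2\theta}$$
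for large $t$. Finally, choose $\theta$ so that $\pi/2\theta<3+\epsilon$. ∎

For constant $\sigma,\beta>0$, this theorem covers all five boundary conditions of [13]. In the inflow case, the difference of two solutions solves the absorbing problem.

### 4.3. Varying the initial conditions

**Theorem 4.5.** *In (1) and (2), let $d=1$, $\sigma=\beta=1$ and $F=0$, with specular or periodic conditions on $(-1,1)$.*

1. *For every small $t_0>0$ there is $f_0\in H_{1/2}$ whose density $\rho$ has no holomorphic $L^1$-valued extension to the disc $|t-t_0|<2t_0^{3/2}$.*
2. *For every $q\in(1,2)$ there is a classical solution with $0\le f_0\le Ce^{-|v|^q}$ whose density is not analytic, as an $L^1$-valued function, at any $t_0>0$.*
3. *Let $\Omega$ be a ball with absorbing walls, with $\sigma=I$, $\beta=0$ and $F=0$. For every $\theta>\pi/6$ and $\kappa>0$, some solution with $f_0\in H_\kappa$ has no holomorphic $L^2$-valued extension to $\Sigma_\theta$.*

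*Proof.* Let $\mu$ be the standard Gaussian density and put $m(t)=1-e^{-t}$. For $k\in\pi\mathbb Z$ and $z\in\mathbb C$, substitution shows that
$$e^{ikx}\exp\big(-k^2(t-m)-ikzm\big)\,\mu\big(v-ze^{-t}+ikm\big) \tag{4.5}$$
is a periodic solution. Its density is the product of the first two factors. Its initial $H_{1/2}$ norm is a fixed multiple of $e^{|z|^2/2}$. Adding its image under $(x,v)\mapsto(-x,-v)$ gives a solution that is also specular.

(1) Put $t_1=t_0+it_0^{3/2}$. If every density extended, the closed graph theorem would make $f_0\mapsto\rho(t_1)$ bounded. Choose $z=ik\,\overline{m(t_1)}$ in (4.5). The ratio of the $k$-th Fourier coefficient of $\rho(t_1)$ to the initial norm then has modulus $Ce^{k^2P}$, where
$$P=\tfrac12|m(t_1)|^2-\operatorname{Re}\big(t_1-m(t_1)\big)=\tfrac23t_0^3+O(t_0^4)>0 .$$
Letting $k\to\infty$ gives a contradiction.

(2) Choose $1<r<1/(q-1)$ and put $u_k=k^r$. Let
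$$f_0=\sum_{k\in\{\pi,2\pi,\dots\}}e^{-3u_k^q}(1+\cos kx)\big[\mu(v-u_k)+\mu(v+u_k)\big].$$
The bound on $f_0$ follows from $\mu(v\pm u)\le Ce^{2u^q-|v|^q}$. Sum the corresponding solutions (4.5). The coefficient of $\cos kx$ in the density is the entire function
$$2e^{-3u_k^q}e^{-k^2(t-m)}\cos(ku_km).$$
At $t=t_0+iy$ with $0<y<\pi$, its modulus is at least
$$\exp\big(k^{1+r}e^{-t_0}\sin y-3k^{rq}-Ck^2\big)$$
for large $k$. This tends to infinity, since $1+r>\max\{2,rq\}$. So the density has no $L^1$-valued extension to any disc about $t_0$.

(3) Center the ball at the origin. The solution operator $S(t)$ is given by the transition density of the process $dX=V\,dt$, $dV=\sqrt2\,dW$, killed on leaving $\Omega$. Indeed, for test-function data this formula gives the classical solution, continuous up to the wall [16]. The energy identity and the Gaussian bound below place it in the class of Definition 1.1.

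The killed density is dominated by the free one,
$$p_t=C_dt^{-2d}\exp\Big(-\frac3{t^3}\Big|x'-x-t\frac{v+v'}2\Big|^2-\frac{|v'-v|^2}{4t}\Big).$$
Hence $S(t)$ is a contraction semigroup on $L^2(\mathcal O)$, and it maps $L^2$ boundedly into $H_\kappa$ for small $t>0$. Its trace norm satisfies
$$\|S(t)\|_{\rm tr}\le\|S(t/2)\|_{\rm HS}^2\le Ct^{-3d}.$$
Write its nonzero eigenvalues as $e^{-\lambda_jt}$. Weyl's inequality gives $\sum_je^{-t\operatorname{Re}\lambda_j}\le Ct^{-3d}$.

Let $Jf(x,v)=f(-x,-v)$, which commutes with $S(t)$. The trace of $JS(t)$ is the integral of the killed density from $(x,v)$ to $(-x,-v)$. For the free density, this integral over $\mathbb R^{2d}$ equals $4^{-d}$. The normalized mixture of the corresponding bridges is a centered Gaussian process. By scaling and Lidskii's theorem,
$$\sum_j\pm e^{-\lambda_jt}=\operatorname{Tr}JS(t)=4^{-d}\,\mathbb P\big(t^{3/2}\Xi([0,1])\subset\Omega\big), \tag{4.6}$$
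where $\Xi$ is a fixed continuous centered Gaussian path and the signs are the parities under $J$. By the Gaussian tail of $\sup|\Xi|$, (4.6) equals $4^{-d}+O(e^{-c_0/t^3})$ as $t\downarrow0$, with $c_0>0$. It tends to zero as $t\to\infty$.

Suppose that all solutions with data in $H_\kappa$ extend to $\Sigma_\theta$. Choose $\pi/6<\theta_2<\theta_1<\min\{\theta,\pi/2\}$. By the closed graph theorem, evaluation at $e^{\pm i\theta_1}$ is bounded from $H_\kappa$ to $L^2$. An eigenfunction satisfies
$$\|f_j\|_\kappa\le C_ae^{a\operatorname{Re}\lambda_j}\|f_j\|_{L^2}$$
for every small $a>0$. Therefore
$$|\operatorname{Im}\lambda_j|\sin\theta_1\le(\cos\theta_1+a)\operatorname{Re}\lambda_j+C_a .$$
For $a$ small, this gives $\operatorname{Re}(\lambda_jt)\ge|t|(c_1\operatorname{Re}\lambda_j-C)$ on $\Sigma_{\theta_2}$, with $c_1>0$.

It follows that, for $C'$ large, the function
$$t^{3d}e^{-C't}\Big(\sum_j\pm e^{-\lambda_jt}-4^{-d}\Big)$$
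is bounded and holomorphic on $\Sigma_{\theta_2}$. In the variable $z=t^{-\pi/2\theta_2}$ it decays faster than every exponential on the positive axis, because $\pi/2\theta_2<3$. By (4.3), it vanishes identically. This contradicts the decay of (4.6) at infinity. ∎

## 5. Conclusion

For data with Gaussian decay, the kinetic Fokker–Planck evolution (1.1)–(1.2) is analytic in time and injective. This holds despite the singularities at the wall and the roughness of the coefficients. It persists under the Poisson coupling while the field is bounded. The wall affects the region of analyticity: for the linear equation, absorbing and diffusive walls give a sector with vertex at $t=0$, while specular walls can restrict the radius to order $t^{3/2}$.

Two questions are left open. We have not shown that the exponent $3$ in Theorem 4.4 is optimal, nor excluded decay faster than every exponential. We also make no claim of global existence for the Poisson coupling with walls in dimension two or higher.

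## References

1. J. Aguilar and J.-M. Combes, *A class of analytic perturbations for one-body Schrödinger Hamiltonians*, Comm. Math. Phys. 22 (1971).
2. D. Albritton, S. Armstrong, J.-C. Mourrat and M. Novack, *Variational methods for the kinetic Fokker–Planck equation*, Anal. PDE 17 (2024).
3. A. Aleman and J. Viola, *On weak and strong solution operators for evolution equations coming from quadratic operators*, J. Spectr. Theory 8 (2018).
4. P. Alphonse, J.-M. Bouclet and M. Léautaud, *Short-time parametrix for the Fokker–Planck semigroup and applications*, arXiv:2607.13814.
5. S. Angenent, *Nonlinear analytic semiflows*, Proc. Roy. Soc. Edinburgh Sect. A 115 (1990).
6. H. Cao, W.-X. Li and C.-J. Xu, *Analytic smoothing effect of the spatially inhomogeneous Landau equations for hard potentials*, J. Math. Pures Appl. 176 (2023).
7. K. Carrapatoso, P. Gabriel, R. Medina and S. Mischler, *Constructive Krein–Rutman result for kinetic Fokker–Planck equations in a domain*, arXiv:2407.10530.
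8. J. A. Carrillo, *Global weak solutions for the initial–boundary-value problems to the Vlasov–Poisson–Fokker–Planck system*, Math. Methods Appl. Sci. 21 (1998).
9. P. Degond, *Global existence of smooth solutions for the Vlasov–Fokker–Planck equation in 1 and 2 space dimensions*, Ann. Sci. École Norm. Sup. 19 (1986).
10. J.-P. Eckmann and M. Hairer, *Spectral properties of hypoelliptic operators*, Comm. Math. Phys. 235 (2003).
11. F. Golse, C. Imbert, C. Mouhot and A. Vasseur, *Harnack inequality for kinetic Fokker–Planck equations with rough coefficients and application to the Landau equation*, Ann. Sc. Norm. Super. Pisa 19 (2019).
12. F. Hérau and F. Nier, *Isotropic hypoellipticity and trend to equilibrium for the Fokker–Planck equation with a high-degree potential*, Arch. Ration. Mech. Anal. 171 (2004).
13. H. J. Hwang, J. W. Jang, H. Jo and J. Y. Lee, *Trend to equilibrium for the kinetic Fokker–Planck equation via the neural network approach*, arXiv:1911.09843.
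14. H. J. Hwang, J. Jang and J. J. L. Velázquez, *The Fokker–Planck equation with absorbing boundary conditions*, Arch. Ration. Mech. Anal. 214 (2014).
15. K. Kim and M. Weidner, *Sharp regularity near the grazing set for kinetic Fokker–Planck equations*, arXiv:2603.04121.
16. T. Lelièvre, M. Ramil and J. Reygner, *A probabilistic study of the kinetic Fokker–Planck equation in cylindrical domains*, J. Evol. Equ. 22 (2022).
17. J.-L. Lions, *Équations différentielles opérationnelles et problèmes aux limites*, Springer, 1961.
18. S. Mischler, *Kinetic equations with Maxwell boundary conditions*, Ann. Sci. Éc. Norm. Supér. 43 (2010).
19. L. Niebel and R. Zacher, *Kinetic maximal $L^p$-regularity with temporal weights and application to quasilinear kinetic diffusion equations*, J. Differential Equations 307 (2022).
20. F. Nier, *Boundary conditions and subelliptic estimates for geometric Kramers–Fokker–Planck operators on manifolds with boundaries*, Mem. Amer. Math. Soc. 252 (2018).
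21. W. Wang and L. Zhang, *Backward uniqueness of Kolmogorov operators*, Methods Appl. Anal. 20 (2013).
22. X. P. Wang, *Resonances of the Kramers–Fokker–Planck operator*, arXiv:2611.12272.
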